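# Control of Uncertain Time-Varying Multiagent Networks from a Subset of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract** — Adaptive controllers for networks with uncertain graph topologies usually place a control input at every agent. This paper determines which of these inputs can be removed. The network coefficients are measurable and have an unknown bound. On recurrent time intervals of unknown location and length, they belong to one of finitely many members of a given list of compact convex semialgebraic sets. At other times they are arbitrary. We show that one causal controller can keep all such networks bounded if and only if a subspace recursion of Kalman type ends at zero for every listed set. The sets may encode signs, intervals, symmetry, and Laplacian constraints. If the test is passed and the agents without inputs are diffusively coupled, average consensus is reached exponentially. The controller uses synchronized neighbor-to-neighbor communication, and every agent must measure its own state and relay samples. Its gains are very large, so the result is one of existence. For sign patterns, the test is combinatorial and is also necessary for average consensus. It shows that three inputs suffice for a family of $n$-agent networks in which every zero forcing set has at least $n/3$ agents.

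## 1. Introduction

The links of a physical network can weaken, fail, or become antagonistic while the network is running. Yucelen, Peterson, and Moore [1] modeled this through unknown time-varying coefficients and proposed an adaptive controller that follows a reference consensus model. Their main theorem gives boundedness of the tracking error when the coefficients and their derivatives are bounded. They obtain convergence for constant coefficients. In both results, every agent has a control input.

Time-varying parameters are now better understood. The authors of [2] obtain asymptotic regulation of systems in triangular form. Asymptotic tracking for fully actuated systems is proved in [3], given bounds on the parameters and two of their derivatives. Such bounds are avoided in [4] under a matching condition. Funnel control [5] prescribes the transient error, and its asymptotic version [6] can be applied to the fully actuated problem of [1]. For networks, the recent paper [7] treats unknown constant signed weights, again with an input at every node. None of these results says which agents of an uncertain network need an input.

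Two lines of work are closest to that question. The first is strong structural controllability, which has been studied through zero forcing [8, 9], for time-varying systems [10], and for sign patterns [11, 12]. It shows that each system in a class is controllable, but the steering input may depend on the coefficients. The second is robust stabilization under structured uncertainty [13, 14]. It provides one feedback for a whole class of single-input systems whose entries vary independently within known bounds, with certain entries keeping their signs at all times.

In this paper, we give a necessary and sufficient condition on the set of controlled agents. The uncertainty is described by compact convex semialgebraic sets, so the entries may depend on each other. The description needs to hold only on recurrent intervals, and no derivative bound is imposed.

- Theorem 1 extends the boundedness result of [1] to every set of controlled agents that passes a subspace test.
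- Theorem 2 gives exponential average consensus when the remaining agents are diffusively coupled.
- Theorem 3 shows that, if the test fails, no causal controller keeps the whole class bounded.
- Corollary 1 characterizes average consensus when the prior information consists of sign patterns.

In the setting of [1], the test and the additional assumptions hold automatically.

Several ingredients are borrowed. The test is modeled on the subspace algorithms of geometric control [15], and the local loop is a funnel controller [5, 6]. We use homogeneous backstepping in the spirit of [16] and a search through candidate controllers as in [17, 18]. Playing fast decay against polynomial overshoot is familiar from switching control [19, 20]. To our knowledge, the test itself, its necessity, and the construction of robust feedbacks with polynomial overshoot from it are new.

## 2. Notation, Definitions, and Graph-Theoretic Notions

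We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the vector of ones, and $\mathrm{sat}_R$ for the projection of $\mathbb R$ onto $[-R,R]$. Homogeneous means positively homogeneous. Differential equations and inequalities hold almost everywhere.

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Its neighbor relation is $i\sim j$, its Laplacian is $\mathcal L$, and the smallest positive eigenvalue of $\mathcal L$ is $\lambda_2$. A set of black nodes is a *zero forcing set* if all nodes become black under the rule that a black node with exactly one white neighbor blackens that neighbor.

Fix a nonempty set $\mathcal S\subseteq\mathcal V$ of controlled agents, and let $\mathcal U=\mathcal V\setminus\mathcal S$. The vector $p_{\mathcal S}$ is obtained from $p$ by setting its entries in $\mathcal U$ to zero. An *uncertainty set* is a nonempty compact convex semialgebraic set $\mathcal A$ of $n\times n$ matrices whose rows in $\mathcal S$ vanish. Polytopes of such matrices are examples.

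**Definition 1.** For a subspace $\mathcal W\subseteq\mathbb R^n$, let
$$\Gamma(\mathcal W)=\operatorname{span}\{p\in\mathcal W:\ A^{\mathrm T}p\in\mathcal W\text{ for some }A\in\mathcal A\},$$
and set
$$\mathcal W_0=\{p:\ p_{\mathcal S}=0\},\qquad \mathcal W_{k+1}=\Gamma(\mathcal W_k).\tag{1}$$
We say that $\mathcal S$ *commands* $\mathcal A$ if $\mathcal W_n=\{0\}$.

The map $\Gamma$ preserves inclusions and satisfies $\Gamma(\mathcal W)\subseteq\mathcal W$. Hence $\mathcal S$ fails to command $\mathcal A$ exactly when some nonzero subspace $\mathcal W\subseteq\mathcal W_0$ satisfies $\Gamma(\mathcal W)=\mathcal W$. We call such a subspace *hidden*. When $\mathcal A$ contains one matrix, Definition 1 is Kalman's controllability test.

## 3. Problem Formulation

The agents obey
$$\dot x_i=-\alpha_i(t)x_i+\sum_{j\ne i}\beta_{ij}(t)x_j+u_i,\qquad u_i\equiv0\ \text{ for } i\in\mathcal U.\tag{2}$$
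We write this as $\dot x=A(t)x+u$, $x(0)=x_0$, and let $\hat A(t)$ be $A(t)$ with its rows in $\mathcal S$ set to zero. Communication takes place over $\mathcal G$, while the physical links may be different. The model of [1] has $\mathcal S=\mathcal V$ and $\beta_{ij}=0$ unless $i\sim j$.

The designer is given a list $\mathcal A_1,\mathcal A_2,\dots$ of uncertainty sets, with repetitions allowed. A network is *admissible* if it satisfies the next two assumptions.

**Assumption 1.** The function $A(\cdot)$ is measurable, and $\|A(t)\|\le M$ for some $M$ and all $t$.

**Assumption 2.** There exist $N$ and $T\ge\tau>0$ such that every interval of length $T$ contains an interval of length $\tau$ on which $\hat A(t)$ stays in one of $\mathcal A_1,\dots,\mathcal A_N$.

The controller knows none of $M,N,T,\tau$. It is not told when these intervals occur or which set applies. An infinite list allows for unknown magnitudes of the weights.

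**Remark 1.** Let $\bar x=\mathbf 1^{\mathrm T}x_0/n$ and $\delta_i(t)=\sum_{j\ne i}\beta_{ij}(t)-\alpha_i(t)$. Agent $i$ is *diffusive* if $\delta_i\equiv0$. If $x(t)\to\bar x\mathbf 1$ with $\bar x\neq0$, integrating (2) gives $\int_t^{t+1}\delta_i\to0$ for each $i\in\mathcal U$. Some restriction on these $\delta_i$ is therefore needed for average consensus. None will be needed for boundedness.

As in [1], the reference model is
$$\dot r_i=-\sum_{j\sim i}(r_i-r_j),\qquad r(0)=x_0,\tag{3}$$
so that $\|r(t)-\bar x\mathbf 1\|\le e^{-\lambda_2t}\|x_0\|$. Choose $a\in(0,\lambda_2]$, $\varepsilon>0$, and $\eta\in[0,1]$, and put
$$\varphi(t)=\eta+e^{-at}.$$
Each agent $i\in\mathcal S$ applies
$$u_i=\dot r_i+w_i-\frac{\xi_i}{1-\xi_i^2},\qquad \xi_i=\frac{x_i-r_i-q_i}{\varepsilon\varphi},\qquad \dot q_i=w_i,\quad q_i(0)=0.\tag{4}$$
The offset $q_i$ moves a controlled agent away from its reference in order to steer the others. To define its rate $w_i$, let
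$$z_i=q_i\quad(i\in\mathcal S),\qquad z_i=x_i-r_i\quad(i\in\mathcal U).$$

Time is divided into slots $[t_\ell,t_{\ell+1})$, $\ell\ge0$, with $t_0=0$. Slot $\ell$ has an integer gain $g=g_\ell$, where $g_0=n$, and we set
$$t_{\ell+1}=t_\ell+\frac1g,\qquad K=g^{4+\lfloor\sqrt g\rfloor},\qquad \Delta=K^{-8},$$
$$Y_\ell=\varphi(t_\ell)+\|z(t_\ell)\|,\qquad Z_\ell=Y_\ell/\varphi(t_\ell).$$

At the times $t_\ell+k\Delta$ in the slot, each agent samples its own $z_i$. It sends its latest samples of all components to its neighbors, who receive them by the next sampling time. From $t_\ell+n\Delta$ to the end of the slot, every agent $i$ therefore knows $Y_\ell$. It also holds a vector $\hat z^i(t)$ whose entries are samples of the entries of $z$, each at most $n\Delta$ old.

Suppose that $\mathcal S$ commands every $\mathcal A_j$, and let $f^{j,g}$ be the feedback constructed in Lemma 1 below for $\mathcal A_j$ and $\lambda=g^3$. Define $j_\ell$ by requiring $2^{j_\ell-1}$ to be the largest power of two dividing $\ell+1$. For $i\in\mathcal S$, set
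$$w_i(t)=\begin{cases}0,&t_\ell\le t<t_\ell+n\Delta,\\[2pt] \mathrm{sat}_{K^6Y_\ell}\big(f_i^{j_\ell,g}(\hat z^i(t))\big),&t_\ell+n\Delta\le t<t_{\ell+1}.\end{cases}\tag{5}$$
With $\ell_0$ denoting the first slot that used the current gain, the update law is
$$g_{\ell+1}=\begin{cases}g+1,&Z_\ell>e^{g^2}Z_{\ell_0},\\ g,&\text{otherwise}.\end{cases}\tag{6}$$
All agents evaluate (6) from the same data, so they agree on the gain.

**Remark 2.** The controller does not identify the current topology. Because of the saturation, an unsuitable feedback enlarges the error by at most a fixed power of $K$ per slot. Over a time $T$, these losses multiply to $\exp(O(g^{3/2}\log g))$. One slot with a suitable feedback contributes a factor $e^{-g^2/8}$, which outweighs them.

## 4. Stability Analysis

Set $w_i=\xi_i=0$ for $i\in\mathcal U$. Then $x=r+z+\varepsilon\varphi\xi$, and (2)–(4) give the error dynamics
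$$\dot z=\hat A(t)z+w+d,\qquad z(0)=0,\tag{7}$$
$$\varepsilon\varphi\,\dot\xi_i=[Ax]_i-\varepsilon\dot\varphi\,\xi_i-\frac{\xi_i}{1-\xi_i^2},\qquad \xi_i(0)=0,\quad i\in\mathcal S.\tag{8}$$
Here $d_i=0$ for $i\in\mathcal S$, and
$$d_i=\bar x\delta_i+[(A+\mathcal L)(r-\bar x\mathbf 1)]_i+\varepsilon\varphi[A\xi]_i,\qquad i\in\mathcal U.\tag{9}$$

The first lemma converts the test (1) into feedbacks with any decay rate and with constants polynomial in that rate.

**Lemma 1.** Suppose that $\mathcal S$ commands $\mathcal A$. There is a constant $c$ such that, for every $\lambda\ge2$, there exist $V\in C^1(\mathbb R^n)$ and a $\lambda^c$-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$, with $f(0)=0$ and $f_i\equiv0$ for $i\in\mathcal U$, that satisfy
$$\lambda^{-c}\|z\|^2\le V(z)\le\lambda^c\|z\|^2,\qquad\|\nabla V(z)\|\le\lambda^c\|z\|,\tag{10}$$
$$\nabla V(z)^{\mathrm T}\big(Az+f(z)\big)\le-\lambda V(z)\tag{11}$$
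for all $z\in\mathbb R^n$ and $A\in\mathcal A$.

*Proof.* The letter $P$ denotes a power of $\lambda$ whose exponent depends only on $\mathcal A$ and $\mathcal S$ and may increase between occurrences. Since $\lambda\ge2$, it absorbs constants.

Put $\mathcal W_{-1}=\mathbb R^n$. For $p\in\mathcal W_k$, define
$$\omega_{-1}(p)=\|p_{\mathcal S}\|,\qquad \omega_k(p)=\min_{A\in\mathcal A}\operatorname{dist}(A^{\mathrm T}p,\mathcal W_k)\quad(k\ge0).$$
These functions are continuous, semialgebraic, and homogeneous of degree one. By (1), $\omega_k(p)=0$ implies $p\in\mathcal W_{k+1}$.

We use the Łojasiewicz inequality [21, Corollary 2.6.7]: if $\omega$ and $\vartheta$ are continuous semialgebraic functions on a compact semialgebraic set and $\vartheta$ vanishes wherever $\omega$ does, then $|\vartheta|^s\le C|\omega|$ for some $C$ and some integer $s\ge1$. On the unit sphere of $\mathcal W_k$, it gives $\operatorname{dist}(p,\mathcal W_{k+1})^s\le C\omega_k(p)$. Distinguishing whether this distance exceeds $\nu$, and then rescaling, yields
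$$\operatorname{dist}(p,\mathcal W_{k+1})\le\nu\|p\|+C\nu^{-s}\omega_k(p),\qquad p\in\mathcal W_k,\quad0<\nu\le1.\tag{12}$$

Let $\gamma_k=\lambda+2k+3$. We prove the following by descending induction on $k=n,\dots,-1$.

*Claim.* There is a $C^1$ function $V$ on $\mathcal W_k$, homogeneous of degree two, with $P$-Lipschitz gradient and $\|z\|^2/P\le V(z)\le P\|z\|^2$. Moreover, for every $z\in\mathcal W_k$ there is $y\in\mathcal W_k^\perp$ with $\|y\|\le P\|z\|$ such that $p=\nabla V(z)\in\mathcal W_k$ satisfies
$$p^{\mathrm T}A(z+y)\le-\gamma_kV(z)+P\|z\|\,\omega_k(p)\qquad\text{for all }A\in\mathcal A.\tag{13}$$

The claim is trivial on $\mathcal W_n=\{0\}$. Suppose that it holds on $\mathcal W'=\mathcal W_{k+1}$ with a function $V'$. Let $\mathcal N$ be the orthogonal complement of $\mathcal W'$ in $\mathcal W_k$. Write $z=z'+z_{\mathcal N}$ accordingly, and put $p'=\nabla V'(z')$.

*Step 1: removing the last term of (13).* The projections of the vectors $A^{\mathrm T}p'$, $A\in\mathcal A$, onto $\mathcal W'^\perp$ form a compact convex set. Its point $m$ of least norm satisfies $\|m\|=\omega_{k+1}(p')$ and $p'^{\mathrm T}Am\ge\|m\|^2$ for every $A\in\mathcal A$. If $m\ne0$, subtract $P\|z'\|m/\|m\|$ from $y$. Thus each $z'$ has a vector $y\in\mathcal W'^\perp$ with $\|y\|\le P\|z'\|$ and
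$$p'^{\mathrm T}A(z'+y)\le-(\gamma_k+2)V'(z')\qquad\text{for all }A\in\mathcal A.$$

*Step 2: a Lipschitz choice of $y$.* If $\mathcal W'=\{0\}$, take $y=0$. Otherwise, choose a maximal $\kappa$-separated set $\{b_j\}$ in the unit sphere of $\mathcal W'$, and let $y_j$ be the vector from Step 1 at $b_j$. The function
$$b\mapsto\nabla V'(b)^{\mathrm T}A(b+y_j)+(\gamma_k+2)V'(b)$$
is $P$-Lipschitz on the sphere and nonpositive at $b_j$. For a suitable $\kappa=1/P$, it is therefore at most $V'(b)$ whenever $\|b-b_j\|\le2\kappa$.

Let $y(b)$ be the average of the $y_j$ with weights $\max\{2\kappa-\|b-b_j\|,0\}$. At most $5^n$ weights are nonzero, and their sum is at least $\kappa$. Extending homogeneously gives a $P$-Lipschitz map $y:\mathcal W'\to\mathcal W'^\perp$. Since the inequality is affine in $y$,
$$p'^{\mathrm T}A\big(z'+y(z')\big)\le-(\gamma_k+1)V'(z')\qquad\text{for all }A\in\mathcal A.\tag{14}$$

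*Step 3: the new function.* Split $y(z')=h+y^\perp$, where $h\in\mathcal N$ and $y^\perp\in\mathcal W_k^\perp$. Regard $h$ as a function of $z\in\mathcal W_k$ that does not depend on $z_{\mathcal N}$. Let $L$, with $1\le L\le P$, be a Lipschitz constant of $h$. Fix a smooth probability density $\chi$ supported in the unit ball of $\mathcal W_k$. For $0<\nu\le1/(2L)$, define
$$\tilde h(z)=\int h\big(z+\nu\|z\|b\big)\chi(b)\,db,\qquad\zeta(z)=z_{\mathcal N}-\tilde h(z),\qquad V(z)=V'(z')+\|\zeta(z)\|^2 .$$

The map $\tilde h$ is homogeneous of degree one and $2L$-Lipschitz. It is $\nu L$-Lipschitz along $\mathcal N$, and $\|\tilde h(z)-h(z)\|\le\nu L\|z\|$. A change of variables moves the dependence on $z$ into the kernel. Differentiating the kernel shows that $\tilde h$ is smooth for $z\ne0$, with second derivative bounded by $P\nu^{-2}/\|z\|$. Hence $V$ is $C^1$ and its gradient is $P\nu^{-2}$-Lipschitz. Until $\nu$ is fixed below, $P$ does not depend on $\nu$.

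We have $\|\zeta\|\le P\|z\|$ and $\|z_{\mathcal N}\|\le\|\zeta\|+L\|z'\|+\|z\|/2$. Therefore $\|z\|^2/P\le V(z)\le P\|z\|^2$. The gradient $p=p'+2(D\zeta)^{\mathrm T}\zeta$ satisfies
$$\|p-p'\|\le P\|\zeta\|,\qquad\|p\|\le P\|z\|,\qquad\operatorname{dist}(p,\mathcal W')\ge2(1-\nu L)\|\zeta\|\ge\|\zeta\|.\tag{15}$$

*Step 4: the decay estimate.* Since $z+y^\perp=z'+y(z')+\zeta+(\tilde h-h)$, inequalities (14) and (15) give
$$\begin{aligned}p^{\mathrm T}A(z+y^\perp)&=p'^{\mathrm T}A\big(z'+y(z')\big)+p'^{\mathrm T}A(\zeta+\tilde h-h)+(p-p')^{\mathrm T}A(z+y^\perp)\\&\le-(\gamma_k+1)V(z)+P\|\zeta\|\|z\|+P\nu\|z\|^2.\end{aligned}$$
By (12) and (15), $\|\zeta\|\le P\nu\|z\|+C\nu^{-s}\omega_k(p)$. Consequently,
$$p^{\mathrm T}A(z+y^\perp)\le-(\gamma_k+1-P\nu)V(z)+P\nu^{-s}\|z\|\,\omega_k(p).$$
Fix $\nu=\min\{1/P,1/(2L)\}$. Then $1/\nu$ is bounded by a fixed power of $\lambda$, and the claim follows.

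For $k=-1$ we have $y=0$. Young's inequality in (13) gives $p^{\mathrm T}Az\le-\lambda V(z)+P\|p_{\mathcal S}\|^2$. With this $P$, the feedback $f(z)=-P\,(\nabla V(z))_{\mathcal S}$ has the required properties. ∎

Call slot $\ell$ *matched* if $\hat A(t)\in\mathcal A_{j_\ell}$ throughout it. Let $c_j$ be the constant of Lemma 1 for $\mathcal A_j$. The next lemma accounts for sampling, delay, and saturation.

**Lemma 2.** Suppose that $\|A(t)\|\le M$ and $\|d(t)\|\le D\varphi(t)$ on slot $\ell$, and that $g=g_\ell\ge\max\{4,n,M,D,a\}$. Then
$$Z_{\ell+1}\le K^7Z_\ell.\tag{16}$$
If, in addition, the slot is matched and $g^{3c_{j_\ell}}\le K$, then
$$Z_{\ell+1}\le K^7\max\{1,\ e^{-g^2/8}Z_\ell\}.\tag{17}$$

*Proof.* Write $Y=Y_\ell$ and $\varphi_\ell=\varphi(t_\ell)$. Note that $K\ge g^4$ and $\varphi_\ell\le e^{a/g}\varphi(t_{\ell+1})\le3\varphi(t_{\ell+1})$. On the slot, Gronwall's inequality gives
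$$\|z(t)\|\le e^{M/g}\Big(\|z(t_\ell)\|+\frac{D\varphi_\ell}{g}+\frac1g\sup_{[t_\ell,t)}\|w\|\Big).\tag{18}$$
Since $\|w\|\le nK^6Y$, we get $\|z(t)\|\le6K^6Y$. Hence $Z_{\ell+1}\le1+18K^6Z_\ell$, which implies (16).

For a matched slot, let $V$ and $f$ come from Lemma 1 with $\lambda=g^3$, and put $\rho=\sqrt V$. By (10), $\|z\|\le K\rho$ and $\rho\le K\|z\|$, and $\|\nabla\rho\|\le K^2$ for $z\neq0$. Define
$$B(t)=9KYe^{-g^3(t-t_\ell)/8}+K^3\varphi_\ell .$$
Then $B\le2K^3Y$ and $\|d\|\le K^{-2}B$. Also, $B$ decreases by a factor of at most $e$ over a time $n\Delta$. We show that $\rho(z(t))<B(t)$ throughout the slot.

On $[t_\ell,t_\ell+n\Delta]$, inequality (18) gives $\rho\le eKY<B$. Suppose that equality first occurs at a later time $t^*$. For $t\in[t_\ell+n\Delta,t^*)$, each entry of $\hat z^i(t)$ has modulus at most $3KB(t)$, so
$$|f_i(\hat z^i(t))|\le3nK^2B(t)\le K^6Y.$$
Thus the saturation is inactive. By (7), on all of $[t_\ell,t^*]$,
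$$\|\dot z\|\le(gK+3n^2K^2+1)B\le K^3B .$$
For $t\in[t_\ell+n\Delta,t^*)$, it follows that $\|\hat z^i-z\|\le3n^2K^3\Delta B\le K^4\Delta B$. Therefore
$$\|w-f(z)\|\le nK^5\Delta B\le K^{-2}B.$$

Just before $t^*$ we have $\rho\ge B/2$. There, (7) and (11) give
$$\dot\rho\le-\tfrac12g^3\rho+2B\le-\tfrac18g^3B\le\dot B.$$
So $\rho-B$ is negative and nonincreasing just before $t^*$, contradicting equality at $t^*$.

We conclude that $\|z(t_{\ell+1})\|\le KB(t_{\ell+1})$. Hence $Z_{\ell+1}\le1+27K^2e^{-g^2/8}Z_\ell+3K^4$, which implies (17). ∎

We can now prove the main result.

**Theorem 1.** Suppose that $\mathcal S$ commands every set in the list. Apply (3)–(6) to an admissible network (2), and suppose that
$$|\bar x\,\delta_i(t)|\le\delta^*\varphi(t),\qquad i\in\mathcal U,\quad t\ge0,\tag{19}$$
for some unknown $\delta^*$. This condition holds automatically when $\eta>0$.

Then the closed loop has a unique solution on $[0,\infty)$, the gain $g_\ell$ is eventually constant, and $x,r,q,w,u$ are bounded. Moreover,
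$$\|x(t)-r(t)\|\le C\,(\eta+e^{-at}),\qquad t\ge0.\tag{20}$$
The constant $C$ depends on the list and on $\mathcal G,\mathcal S,a,\varepsilon,M,N,T,\tau,\delta^*,\|x_0\|$, but not otherwise on $\eta$.

*Proof.* While all $|\xi_i|<1$, relations (9) and (19) give $\|d\|\le D\varphi$, where
$$D=\sqrt n\,(\delta^*+M\varepsilon)+(M+\|\mathcal L\|)\|x_0\|.$$

*Existence.* Between sampling times, $w$ is constant. The closed loop is then a Carathéodory equation that is locally Lipschitz in the state on the region $\max_i|\xi_i|<1$. Inequality (18) holds for every gain, so $z$ and $x$ are bounded on the part of a slot where the solution exists.

By (8), $|\xi_i|$ decreases whenever $|\xi_i|/(1-\xi_i^2)>M\|x\|+a\varepsilon$. Hence
$$\frac{|\xi_i(t)|}{1-\xi_i(t)^2}\le M\sup_{[0,t]}\|x\|+a\varepsilon.\tag{21}$$
The solution thus stays away from the boundary of the region and extends uniquely through each slot. Since $g_\ell\le n+\ell$, the slots cover $[0,\infty)$.

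*The gain stops increasing.* Put $J=\lceil Tg\rceil$ and $\Lambda=K^{7J}$, so that $\log\Lambda=O(g^{3/2}\log g)$. Choose an integer $g^*\ge\max\{4,n,M,D,a\}$ such that, for $g=g^*$,
$$g^{3c_j}\le K\ \ (j\le N),\qquad(2^N+1)/g\le\tau,\qquad\Lambda\le e^{g^2/8}.$$
Suppose that the gain reaches $g^*$, first at slot $\ell_0$.

Any $J$ consecutive slots with this gain span a time of at least $T$. By Assumption 2, they contain $2^N$ consecutive slots during which $\hat A(t)$ stays in a single $\mathcal A_j$ with $j\le N$. The index $j$ occurs once in every $2^j$ consecutive terms of $(j_\ell)$, so one of these slots is matched. For a block of $J$ slots starting at $\ell$, Lemma 2 therefore gives
$$Z_{\ell+J}\le\Lambda\max\{1,e^{-g^2/8}Z_\ell\}\le\max\{\Lambda,Z_\ell\}.$$

Since $Z_{\ell_0}\ge1$, we have $Z_\ell\le\Lambda Z_{\ell_0}$ at the ends of successive blocks, for as long as the gain is unchanged. Inside the blocks, (16) gives $Z_\ell\le\Lambda^2Z_{\ell_0}\le e^{g^2}Z_{\ell_0}$. Thus (6) never raises the gain above $g^*$.

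*Bounds.* Since $g_\ell\le g^*$, inequality (18) provides a constant $C_1\ge1$ such that, on every slot, $\|z(t)\|\le C_1Z_\ell\varphi(t)$ and $Z_{\ell+1}\le C_1Z_\ell$. By (6), from the first slot with a given gain through the first slot with the next gain, if there is one, $Z_\ell$ exceeds its starting value by a factor of at most $C_1^2e^{(g^*)^2}$. As $Z_0=1$,
$$\sup_\ell Z_\ell\le\big(C_1^2e^{(g^*)^2}\big)^{g^*}.$$
Now $x-r=z+\varepsilon\varphi\xi$ gives (20). Boundedness of $q$, $w$, and $u$ follows from that of $z$ together with (4), (5), and (21). ∎

**Remark 3.** For $\eta>0$, Theorem 1 places no restriction on the $\delta_i$. If $|\bar x\delta_i|\le\eta$ on $\mathcal U$, one may take $\delta^*=1$, and the ultimate error is $O(\eta)$.

Setting $\eta=0$ gives exact convergence, however fast the coefficients vary.

**Theorem 2.** Suppose that $\mathcal S$ commands every set in the list, and take $\eta=0$. For every admissible network whose agents in $\mathcal U$ are diffusive, the input is bounded and
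$$\|x(t)-\bar x\mathbf 1\|\le(C+\|x_0\|)\,e^{-at},\qquad t\ge0.$$
If $\mathcal S=\mathcal V$, only Assumption 1 is needed, no samples have to be relayed, and $|x_i(t)-r_i(t)|<\varepsilon e^{-at}$ for all $i$ and $t$.

*Proof.* Condition (19) holds with $\delta^*=0$, so the first statement follows from Theorem 1 and $a\le\lambda_2$. If $\mathcal S=\mathcal V$, then $\mathcal W_0=\{0\}$, $\hat A\equiv0$, and the only uncertainty set is $\{0\}$. The test and Assumption 2 thus hold trivially. Since $d=0$ and each feedback vanishes at zero, (5) and (7) give $w\equiv z\equiv0$. Hence $x_i-r_i=\varepsilon e^{-at}\xi_i$ with $|\xi_i|<1$. ∎

For $\mathcal S=\mathcal V$, the controller reduces to an asymptotic funnel controller of the type in [6]. The new content concerns $\mathcal S\ne\mathcal V$, where we now show that the test cannot be weakened.

A *causal controller* assigns to each $x_0$ and each admissible network a locally integrable input on $[0,\infty)$ that vanishes on $\mathcal U$. Its restriction to $[0,t)$ may depend only on $x_0$ and on the coefficients on $[0,t)$. This includes every deterministic feedback with unique global solutions, even a centralized one that observes the coefficients.

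**Theorem 3.** Suppose that $\mathcal S$ fails to command some set in the list. Then there is an $x_0$, with $\bar x=0$, such that every causal controller produces an unbounded state for some admissible network with piecewise constant coefficients. Consequently, one causal controller keeps all admissible networks bounded, from every initial state, if and only if $\mathcal S$ commands every set in the list.

*Proof.* Let $\mathcal W$ be a hidden subspace for a listed set $\mathcal A$. It has a basis $p^1,\dots,p^m$ for which there are matrices $A_k\in\mathcal A$ with $A_k^{\mathrm T}p^k\in\mathcal W$. Put $\mu(x)=\max_k|(p^k)^{\mathrm T}x|$. For some $C_0$ and all $k$ and $x$,
$$|(p^k)^{\mathrm T}A_kx|\le C_0\,\mu(x).$$
Also $(p^k)^{\mathrm T}u=0$, since $\mathcal W\subseteq\mathcal W_0$. Choose $x_0$ with $\mu(x_0)>0$. Changing one entry in $\mathcal S$ makes its average zero without changing $\mu(x_0)$.

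Fix a causal controller. We construct $A(t)$ successively on the intervals $[2l,2l+2)$, $l=0,1,\dots$. Each finite portion has an admissible continuation, so causality determines the state along the portion already constructed.

At time $2l$, select $k$ attaining the maximum in $\mu(x)$, and set $A(t)=A_k$. Keep this choice until $\mu(x)=2|(p^k)^{\mathrm T}x|$, then select a maximizing index again. Continue until time $2l+1$.

Between selections, the monitored quantity $|(p^k)^{\mathrm T}x|$ has logarithmic derivative at least $-2C_0$. At each new selection it doubles. Infinitely many selections before time $2l+1$ would thus give an admissible network whose state is unbounded on a finite interval. This is impossible with a locally integrable input. Hence there are finitely many, and
$$\mu(x(2l+1))\ge e^{-2C_0}\mu(x(2l)).$$

On $[2l+1,2l+2)$, set $A(t)=(2C_0+1)I$, which multiplies $\mu(x)$ by $e^{2C_0+1}$. The resulting network is admissible with $T=3$ and $\tau=1$, and $\mu(x(2l))\ge e^l\mu(x_0)$. The last statement follows by combining this with Theorem 1 for $\eta>0$. ∎

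**Remark 4.** The proof uses coefficients that jump and that leave the listed sets between the intervals of Assumption 2. Smaller classes, such as permanently cooperative diffusive networks, may need fewer inputs. For networks that stay in one set $\mathcal A$, Lemma 1 and the selection rule above show that the test characterizes robust stabilizability at every exponential rate. We do not claim that the test is necessary for consensus of diffusive networks under a general list. It is necessary for sign patterns, as we show next.

A *sign pattern* $\Sigma$ assigns one of the symbols $0,+,-,?$ to each pair $(i,j)$ with $i\in\mathcal U$ and $j\ne i$. For an integer $k\ge1$, let $\mathcal Q_k(\Sigma)$ be the polytope of matrices with zero rows in $\mathcal S$ and entries in $[-k,k]$ such that entries marked $0$, $+$, and $-$ are zero, at least $1/k$, and at most $-1/k$, respectively.

Let $p\in\mathcal W_0$. A node $j$ with $p_j=0$ is *balanced for* $p$ if $[A^{\mathrm T}p]_j=0$ for some $A\in\bigcup_k\mathcal Q_k(\Sigma)$. Equivalently, the set of indices $i$ with $p_i\ne0$ and $\Sigma_{ij}\ne0$ is empty, contains an index with $\Sigma_{ij}={?}$, or gives products $p_i\Sigma_{ij}$ of both signs. Conditions of this kind are standard in sign controllability [11, 12].

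**Corollary 1.** Let the list consist of the sets $\mathcal Q_k(\Sigma)$, where $k\ge1$ and $\Sigma$ ranges over a nonempty family of sign patterns. The following are equivalent.

(a) For every $\Sigma$ in the family and every nonzero $p\in\mathcal W_0$, some node $j$ with $p_j=0$ is not balanced for $p$.

(b) $\mathcal S$ commands every set in the list.

(c) One causal controller achieves average consensus, from every $x_0$, for all admissible networks whose agents in $\mathcal U$ are diffusive.

If (a) fails, there are an admissible diffusive network with smooth periodic coefficients and an initial state from which no input achieves average consensus.

*Proof.* Assume (a), and suppose that $\mathcal W$ is hidden for some $\mathcal Q_k(\Sigma)$. Let $F\subseteq\mathcal U$ be the union of the supports of its vectors. The space $\mathcal W$ is spanned by vectors $p$ with $A^{\mathrm T}p\in\mathcal W$ for some $A\in\mathcal Q_k(\Sigma)$. Every node outside $F$ is balanced for each of them.

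If $j$ is balanced for $p$ and $p'$, it is balanced for $p+\theta p'$ when $\theta>0$ is small. Indeed, if $p_i\ne0$ for some $i$ with $\Sigma_{ij}\ne0$, the entries that balance $j$ for $p$ keep their signs. Otherwise all relevant signs are those of $p'$. Repeating this operation gives a vector with support exactly $F$ for which every node outside $F$ is balanced. This contradicts (a), so (b) holds. Theorem 2 shows that (b) implies (c).

Suppose now that (a) fails for $\Sigma$ and a vector $p$ with support $F$. Columns can be chosen independently, so one matrix $A_0$ with pattern $\Sigma$ satisfies $[A_0^{\mathrm T}p]_j=0$ for all $j\notin F$.

For $p'$ near $p$ and supported on $F$, modify $A_0$ as follows. For each $j\notin F$ that has some $i\in F$ with $\Sigma_{ij}\ne0$, fix one such $i$ and solve $[A^{\mathrm T}p']_j=0$ for the entry $(i,j)$. Then choose the diagonal to make all row sums zero. This gives a smooth matrix function $H(p')$ with pattern $\Sigma$ such that $H(p')^{\mathrm T}p'$ is supported on $F$.

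Let $\pi(s)$, $|s|\le s_0$, solve $d\pi/ds=-H(\pi)^{\mathrm T}\pi$ with $\pi(0)=p$, where $s_0>0$ is small. The network
$$A(t)=s_0\cos t\;H\big(\pi(s_0\sin t)\big)$$
is smooth, periodic, and diffusive. It lies in a fixed $\mathcal Q_k(\Sigma)$ whenever $\cos t\ge1/2$, so it is admissible.

Differentiation shows that $\pi(s_0\sin t)^{\mathrm T}x(t)$ is constant for every input. Evaluating at the zeros of $\sin t$, average consensus would force $p^{\mathrm T}(x_0-\bar x\mathbf 1)=0$. This fails for some $x_0$, because $p\neq0$ and $p_{\mathcal S}=0$ imply that $p$ is not a multiple of $\mathbf 1$. Thus (c) fails. ∎

**Remark 5.** Three examples illustrate the test.

*(i) Known and unknown weights together.* Take a diffusive triangle with $\mathcal S=\{1\}$, $\beta_{21}=1$, $\beta_{31}=2$, and $\beta_{23}=\beta_{32}=\theta(t)$. Let $\mathcal A_j$ correspond to $\theta\in[0,j]$. Then $\mathcal W_1$ is spanned by $p=(0,2,-1)^{\mathrm T}$, and
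$$A^{\mathrm T}p=(2+3\theta)(0,-1,1)^{\mathrm T}\notin\mathcal W_1 .$$
Hence $\mathcal W_2=\{0\}$, and one input suffices even if this description holds only on recurrent intervals. The signs alone do not satisfy Corollary 1(a).

*(ii) Controllability of every member is not enough.* Remove the link between agents 2 and 3, and let $\beta_{21}\in[1,2]$ and $\beta_{31}\in[3,4]$. Every constant network in this set is controllable from agent 1. However, the vectors $(0,\beta_{31},-\beta_{21})^{\mathrm T}$ span $\mathcal W_0$. So $\mathcal W_0$ is hidden, and Theorem 3 applies.

*(iii) Three inputs for arbitrarily many agents.* Arrange $n=3m$ agents in $m\ge2$ layers, each with positions $1,2,3$. Link agents in consecutive layers when their positions differ. Take all patterns in which the links between any two consecutive layers share a sign, and let $\mathcal S$ be the first layer.

For nonzero $p\in\mathcal W_0$, consider the first layer on which $p$ is nonzero. Balancing all nodes of the preceding layer would require each pair of these three entries to be both zero or of opposite signs, which is impossible. Thus Corollary 1(a) holds. In contrast, a node outside a given layer has zero or two neighbors in it. Every zero forcing set must therefore meet every layer, and so has at least $n/3$ nodes.

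## 5. Conclusion

We determined which agents of an uncertain time-varying network need control inputs when compact convex semialgebraic information about the coefficients holds on recurrent intervals. The recursion (1) is necessary and sufficient for boundedness under one causal controller. It gives exponential average consensus when the agents without inputs are diffusive, and for sign patterns it is also necessary for that goal.

The construction assumes exact measurements and synchronized clocks. When some agents have no input, it uses messages with $n$ entries and very large, though finite, gains and sampling rates in (5). For $\eta=0$, the slope of the local feedback (4) grows with time, although the input stays bounded. Reducing these costs remains open.
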